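# Minimum-congestion topology design is hard to approximate unless NP has randomized subexponential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a demand matrix on $n$ nodes, the design/routing problem of Bienstock and Günlük asks for a digraph with all indegrees and outdegrees equal to $p$, and a fractional routing in it, that minimize the largest edge load. A topology that ignores the demands is within a factor $O(\log n)$ of optimal. We prove that for every fixed $p\ge 2$ there is a $c>0$ such that no polynomial-time algorithm achieves the factor $(\log n)^c$, unless NP has randomized algorithms running in time $2^{m^\varepsilon}$, on inputs of size $m$, for every $\varepsilon>0$. Under the same assumption, the same bound holds for minimizing expected path length in an undirected network of any fixed maximum degree $\Delta\ge3$. To our knowledge, only the exact versions of these problems were known to be hard. The main tool is an entropy inequality showing that what a network fails to record about random demands accumulates along a path.

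*Keywords:* Multicommodity flows; Network design; Hardness of approximation; Entropy

## 1. Introduction

### 1.1. Problem definition

An instance of ICONG($p$) is a nonnegative $n\times n$ matrix $T=(t_{uv})$, with $n>p$. We must choose a simple digraph $D$ on the $n$ nodes with every indegree and outdegree equal to $p$, and send $t_{uv}$ units from $u$ to $v$ for all $u\neq v$. Flow may be split. The objective is the *congestion* $z$, the largest total flow on an edge.

The problem comes from lightwave networks [13]. Bienstock and Günlük [4] attacked it with cutting planes, and found that even eight-node instances resisted branch-and-bound. They wanted good solutions, and good lower bounds, in limited time. We ask whether any efficient method can guarantee either.

An important lower bound in [4] and [13] uses the total flow, or *flux*. Write
$$F(D)=\sum_{u,v}t_{uv}\operatorname{dist}_D(u,v).$$
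Since $D$ has $pn$ edges, every routing in $D$ satisfies
$$z\ge F(D)/(pn). \tag{1}$$
Minimizing $F(D)$ over undirected graphs of maximum degree $\Delta$ is the *bounded network design* problem of Avin, Mondal and Schmid [1]. We denote it by BND($\Delta$).

We will use the two-phase routing of Valiant and Brebner [18]. Suppose that $\tau/n$ units can be sent between all ordered pairs of $n$ nodes with congestion $z$. Then any demands among these nodes with row and column sums at most $\tau$ can be routed with congestion $2z$, by splitting each demand evenly among all $n$ intermediate nodes. This yields the following standard bound. Logarithms are to base 2.

**Proposition 1.1.** *For fixed $p\ge2$, ICONG($p$) can be approximated within a factor $O(\log n)$.*

**Proof.** Let $\tau$ be the largest row or column sum of $T$, ignoring the diagonal. The optimum is at least $\tau/p$. Consider the digraph with edges $i\to 2i$ and $i\to 2i+1$ modulo $n$. Its random walk preserves the uniform distribution, and after $\lceil\log n\rceil$ steps it is at any given node with probability at least $1/(2n)$. Two-phase routing therefore has congestion $O(\tau\log n)$. Replace the two loops by the edges $(0,n-1)$ and $(n-1,0)$. The complement is regular, so it supplies the $p-2$ further perfect matchings that are needed. □

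For BND($\Delta$) with $\Delta\ge3$, a balanced binary tree gives the same factor.

### 1.2. How difficult is approximation?

An algorithm *approximates within $\alpha$* if it outputs a number between $\mathrm{OPT}/\alpha$ and $\mathrm{OPT}$. It may be randomized with bounded error. A method that finds a network of value at most $\alpha\,\mathrm{OPT}$ gives such an algorithm, and so does a relaxation with integrality gap $\alpha$. Our main result is:

**Theorem 1.2.** *Assume that $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{m^\varepsilon})$. For every fixed $p\ge2$ there is a $c>0$ such that neither ICONG($p$) nor BND($p+1$) can be approximated within $(\log n)^c$ in polynomial time.*

Under this assumption, the best achievable ratio thus lies between two positive powers of $\log n$. In particular, no family of cutting planes over which one can optimize in polynomial time brings the gap down to a constant.

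The assumption is inherited from Khot's hardness theorem for dense subhypergraphs [11]. It can be weakened given the following statement.

**(G)** *For some $\kappa_0>0$ the following is NP-hard. Given an integer $\lambda$ and a graph of even order with all degrees 12 or 13, decide whether some half of the vertices induces at least $\lambda$ edges, or every half induces fewer than $(1-\kappa_0)\lambda$.*

Rashkovits [17] derives (G) from intermediate results in the recent preprint [15]. We have not checked that preprint, so we keep (G) as a hypothesis. Theorem 1.2 does not use it.

**Theorem 1.3.** *Assume (G), and fix $p\ge2$. Neither ICONG($p$) nor BND($p+1$) has a polynomial-time constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For some $c>0$, neither has a polynomial-time $(\log n)^c$-approximation unless NP has randomized quasi-polynomial algorithms.*

### 1.3. Earlier work

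Bienstock and Günlük [4] note that their problem is NP-hard already for $p=1$. Figiel, Korhonen, Olver and Schmid [7] prove that BND($\Delta$) is NP-complete for every fixed $\Delta\ge2$. Gonzalez et al. [9] prove NP-hardness of the throughput problem for multigraphs of degree $2n-1$. Dai et al. [6] obtain APX-hardness in a different model, where links are added to a given static network. We know of no result excluding even an approximation scheme for ICONG($p$) with $p\ge2$, or for BND($\Delta$) with $\Delta\ge3$.

Constant factors are known for BND when the rules are relaxed. One may exceed the degree bound if the demands are sparse [1, 7], or add an unrestricted number of Steiner nodes [7]. General demands were left open in [1], and [7] points to the lack of guarantees when both the degree and the node set are fixed. Theorem 1.2 shows that, under its assumption, no constant guarantee exists there.

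Several of our tools have precedents. Counting networks against random demands is used in [7] to rule out a universal topology. Reductions that attach random data to combinatorial objects and then count descriptions appear in Hirahara's work [10]. Lemma 2.3 is related to the entropy inequalities for random regular graphs of Backhausz and Szegedy [2], but it allows alphabets as large as the graph. Its proof uses exponential clocks, as in [5]. The conditioning step in Lemma 2.4 is a form of the pinning argument of [14, 16].

### 1.4. The idea of the proof

We attach a bundle of random permutations to each hyperedge of a hypergraph. Each vertex generates demands by composing many permutations from the hyperedges that contain it. The network has room for only a $1-\gamma$ fraction of the permutations.

If a small vertex set contains a $\gamma$ fraction of the hyperedges, we omit their permutations. Only the demands of that set then need long paths.

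For the converse we must deal with arbitrary networks, and counting alone is not enough. A network might in effect forget a $\gamma$ fraction of the bits of every value of every permutation. We show that such losses accumulate under composition. They therefore do as much damage as omitting permutations outright.

## 2. From hypergraphs to demand matrices

### 2.1. The construction

Fix $p\ge2$ and put $q=p-1$. Constants in this section depend only on $p$.

A *hypergraph* $\mathcal H$ of arity $d$ is a list of $N\ge2$ hyperedges, each a $d$-tuple of vertices. Repetitions are allowed. Draw a hyperedge $e$ uniformly, and then one of its $d$ entries $w$ uniformly. For a vertex set $A$, write
$$\operatorname{vol}(A)=\Pr[w\in A],\qquad \operatorname{dens}(A)=\Pr[\text{all entries of } e \text{ lie in } A].$$
Let $\mu_w$ be the conditional distribution of $e$ given $w$. We call $\mathcal H$ *$(\eta,\gamma)$-dense* if some $A$ has $\operatorname{vol}(A)\le\eta$ and $\operatorname{dens}(A)\ge\gamma$. The main result of this section is:

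**Theorem 2.1.** *There is a constant $c_1$ for which the following holds, for each of ICONG($p$) and BND($p+1$). Given $\mathcal H$ and rationals $0<\eta\le\delta\le1$ and $0<\gamma\le\frac12$, put $\Lambda=d/(\eta\gamma)$. In randomized time $N^{O(\Lambda^3)}$ one can construct an instance and a number $Z>0$ such that, with probability at least $0.9$:*

*(a) if $\mathcal H$ is $(\eta,\gamma)$-dense, then $\mathrm{OPT}\le c_1\eta Z$;*

*(b) if $\mathcal H$ is not $(\delta,\gamma/8)$-dense, then $\mathrm{OPT}\ge\delta Z/c_1$.*

Let $c_0$ be a large constant, and set
$$k=\lceil 48d/\gamma\rceil,\qquad h=2\lceil 25/\gamma\rceil,\qquad \ell=\lceil c_0\Lambda^3\log N\rceil,\qquad M=2^\ell .$$
Let $R$ be the least power of two that is at least $N\ell^8$, and put
$$K=\left\lfloor \frac{Rhq}{(1-\gamma)N}\right\rfloor,\qquad W=NKM\ell .$$
We have $kh/\eta=O(\Lambda^2)$ and $\log R=O(\Lambda\log N\log c_0)$, with absolute implied constants. So for large $c_0$,
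$$kh\log R\le \eta\ell/100. \tag{2}$$
In particular $k$, $h$, $1/\gamma$ and $1/\delta$ are at most $\ell/100$. Since $\gamma h\ge1$ and $R\ge N$, we also have
$$(1-\gamma)NK\le Rhq\le NK,\qquad K\ge\ell^8,\qquad NK\le M^{1/4}. \tag{3}$$
Throughout, $\ell$ is assumed larger than any required constant.

Choose the following permutations of $[M]=\{1,\dots,M\}$, independently and uniformly:

- $\pi_i$, for $0\le i<R$;
- $\sigma_e^a$, for each hyperedge $e$ and each $1\le a\le K$.

We call $\sigma^a=(\sigma^a_e)_e$ the $a$th *layer*, and write $\sigma=(\sigma^1,\dots,\sigma^K)$. Identify each permutation with its transition matrix, and define
$$S=\frac1R\sum_i\pi_i,\qquad P_e=\frac1K\sum_a\sigma_e^a,\qquad P_w=\sum_e\mu_w(e)P_e,$$
$$C=\sum_w\operatorname{vol}(w)\,P_w(SP_w)^{k-1}. \tag{4}$$
All these matrices are doubly stochastic.

The instance has $MR$ *terminals* $(x,i)$, with $x\in[M]$ and $0\le i<R$. We call $x$ the *cluster* and $i$ the *index* of the terminal. The demand from $(x,i)$ to $(y,i')$ is $C(x,y)/R$, so the total demand is $MR$. A demand from a terminal to itself needs no routing. The remaining nodes have no demands. The number of nodes and the threshold are
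$$
\begin{aligned}
n&=MR(h+3)+p^2,& Z&=\ell/h &&\text{for ICONG}(p),\\
n&=2MR(h+3),& Z&=\ell MR &&\text{for BND}(p+1).
\end{aligned}
$$
The construction takes time $M^{O(1)}=N^{O(\Lambda^3)}$.

### 2.2. A product inequality

Write $\log^+x=\max\{0,\log x\}$. For a doubly stochastic $M\times M$ matrix $P$, define
$$r(P)=\frac1{M\ell}\sum_{x,y}P(x,y)\log^+\big(MP(x,y)\big)\in[0,1].$$
Roughly, $r(P)$ is the fraction of the $\ell$ bits of $y$ that can be predicted from $x$. The function $r$ is convex, because $u\log^+(Mu)$ is convex in $u$.

Since $u\log(1/u)\le1$ on $[0,1]$, the Shannon entropies of the rows satisfy
$$\frac1M\sum_xH\big(P(x,\cdot)\big)\le\ell\,(1-r(P))+1. \tag{5}$$
Also, if $\Gamma\subseteq[M]^2$ and $|\Gamma|\le M^{3/2}$, then
$$\frac1M\sum_{(x,y)\in\Gamma}P(x,y)\le4r(P)+M^{-1/4}. \tag{6}$$
The first term accounts for the entries that are at least $M^{-3/4}$, and the second for the others.

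Let $(U,V)$ have distribution $S/M$ on $[M]^2$, and let $(U',V')$ be uniform on $[M]^2$. We call $S$ a *mixer* if, for all maps $f,g:[M]\to[M]$ and all $\Gamma\subseteq[M]^2$ with $|\Gamma|\le M$,
$$\Pr[(f(U),g(V))\in\Gamma]\le\Pr[(f(U'),g(V'))\in\Gamma]+1/\ell. \tag{7}$$

**Lemma 2.2.** *$S$ is a mixer with probability at least $0.99$.*

**Proof.** Fix $f$, $g$ and $\Gamma$, and count the pairs $(i,u)$ with $(f(u),g(\pi_i(u)))\in\Gamma$. Expose the $RM$ values $\pi_i(u)$ one at a time. A transposition changes the count by at most 2, so each exposure changes its conditional expectation by at most 2. By Azuma's inequality, (7) fails with probability at most
$$\exp(-RM/(8\ell^2))\le\exp(-M\ell^6/8).$$
There are at most $M^{2M}(M^2+1)^M\le2^{5M\ell}$ choices of $(f,g,\Gamma)$, and the union bound applies. □

The next lemma is the key step. It holds for all $P$ and $Q$, including those chosen after $S$.

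**Lemma 2.3.** *If $S$ is a mixer and $P$, $Q$ are doubly stochastic, then*
$$r(PSQ)\le r(P)\,r(Q)+\frac{8\log\ell}{\ell}.$$

**Proof.** Put $G=PSQ$. Let $\xi_x$ and $\zeta_y$, for $x,y\in[M]$, be exponential variables of mean 1. They are independent of one another and of $(U,V,U',V')$. Define
$$f(u)=\arg\min_x\frac{\xi_x}{P(x,u)},\qquad g(v)=\arg\min_y\frac{\zeta_y}{Q(v,y)}.$$
For fixed $u$, the variable $f(u)$ has distribution $P(\cdot,u)$, and the minimum ratio is exponential with mean 1. Likewise $g(v)$ has distribution $Q(v,\cdot)$, with an exponential minimum ratio. Put $X=f(U)$ and $Y=g(V)$. Then $(X,U)$, $(V,Y)$ and $(X,Y)$ have distributions $P/M$, $Q/M$ and $G/M$.

Consider the random set
$$\Gamma=\{(x,y):\ G(x,y)\ge\ell^2/M,\ \ \xi_x\zeta_y\le G(x,y)/\ell^2\}.$$
We first show that $\Gamma$ is usually small. An exponential variable of mean 1 stochastically dominates a uniform variable on $[0,1]$. So for $1/M\le\theta\le1$,
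$$\Pr[\xi_x\zeta_y\le\theta]\le\theta(1+\ln(1/\theta))\le\theta\ell.$$
The entries of $G$ sum to $M$. Hence $\mathbb E|\Gamma|\le M/\ell$, and $|\Gamma|\le M$ with probability at least $1-1/\ell$.

After averaging over $\xi$ and $\zeta$, the pair $(f(U'),g(V'))$ is uniform on $[M]^2$. At most $M^2/\ell^2$ entries of $G$ reach $\ell^2/M$, so this pair lies in $\Gamma$ with probability at most $1/\ell^2$. Applying (7) for each outcome of $(\xi,\zeta)$ with $|\Gamma|\le M$, we get
$$\Pr[(X,Y)\in\Gamma]\le 2/\ell+1/\ell^2.$$
Each of the two minimum ratios exceeds $\ell$ with probability $\exp(-\ell)$. Thus, outside an event of probability $3/\ell$,
$$(X,Y)\notin\Gamma,\qquad \xi_X\le\ell P(X,U),\qquad \zeta_Y\le\ell Q(V,Y).$$
These three conditions imply
$$G(X,Y)\le\max\{\ell^2/M,\ \ell^4P(X,U)\,Q(V,Y)\}. \tag{8}$$

Put $\alpha=\ell^{-1}\log^+(MP(X,U))$ and $\beta=\ell^{-1}\log^+(MQ(V,Y))$. Both lie in $[0,1]$, so $\alpha+\beta-1\le\alpha\beta$. By (8), $\log^+(MG(X,Y))\le\ell\alpha\beta+4\log\ell$ outside the exceptional event. This logarithm never exceeds $\ell$, and so
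$$r(G)\le\mathbb E[\alpha\beta]+(4\log\ell+3)/\ell .$$

Finally, let $\varphi(u)=\mathbb E[\alpha\mid U=u]$ and $\psi(v)=\mathbb E[\beta\mid V=v]$. The independence of $\xi$ and $\zeta$ gives $\mathbb E[\alpha\beta]=\mathbb E[\varphi(U)\psi(V)]$. Inequality (7), with $|\Gamma|=1$, applies to each event $\{\varphi(U)>\theta,\ \psi(V)>\theta'\}$. Integrating over $\theta,\theta'\in[0,1]$ gives $\mathbb E[\alpha\beta]\le r(P)r(Q)+1/\ell$, which completes the proof. □

### 2.3. A lower bound on the flux

Here we prove Theorem 2.1(b). Fix a mixer $S$, and assume that $\mathcal H$ is not $(\delta,\gamma/8)$-dense. We show that a fixed sparse set of pairs can hold almost all of the demand for only a few choices of $\sigma$. We then count the sets of pairs that a network can bring close together.

**Lemma 2.4.** *Let $\Gamma\subseteq[M]^2$ with $|\Gamma|\le M^{3/2}$. Let $\Omega$ be the set of all $\sigma$ for which*
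$$\frac1M\sum_{(x,y)\notin\Gamma}C(x,y)\le\frac\delta4. \tag{9}$$
*Then $|\Omega|\le2^{\gamma W/2}$.*

**Proof.** Suppose not, and let $\sigma$ be uniform on $\Omega$. Permuting the layers does not change $C$, so the layers are exchangeable.

*Step 1: revealing some layers.* For $0\le a<K$, put
$$u_a=\frac1{NM}\sum_{e,x}H\big(\sigma_e^{a+1}(x)\mid\sigma^1,\dots,\sigma^a\big).$$
By exchangeability, $\ell\ge u_0\ge u_1\ge\dots\ge0$. Among the first $k\ell^3$ nonnegative multiples of $k$ there is therefore a $J$ with
$$u_J-u_{J+k}\le\frac1{k\ell^2}. \tag{10}$$
Note that $J+k\le k^2\ell^3\le\gamma K/16$. Put $\Phi=(\sigma^1,\dots,\sigma^J)$ and
$$Q_e(x,y)=\Pr[\sigma_e^a(x)=y\mid\Phi]\qquad(a>J).$$
This matrix depends on $\Phi$ but not on $a$, and it is doubly stochastic. Define
$$Q_w=\sum_e\mu_w(e)Q_e,\qquad s_e=1-r(Q_e),\qquad s_w=\sum_e\mu_w(e)s_e .$$

*Step 2: much uncertainty remains.* The variable $\Phi$ takes at most $2^{NMJ\ell}\le2^{\gamma W/16}$ values. So with probability at least $0.9$, at least
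$$\tfrac1{10}|\Omega|\,2^{-\gamma W/16}\ge2^{3\gamma W/8}$$
members of $\Omega$ agree with $\Phi$. Call such values of $\Phi$ *typical*, and fix one.

Given $\Phi$, the variable $\sigma$ is uniform on those members. Subadditivity of entropy and (5) give
$$3\gamma W/8\le KM\sum_e(\ell s_e+1).$$
Hence $\frac1N\sum_es_e\ge3\gamma/8-1/\ell\ge\gamma/4$.

Let $A=\{w:s_w\ge\gamma/(16d)\}$. If a hyperedge has an entry outside $A$, that entry is drawn with probability at least $1/d$. Therefore
$$\frac1N\sum_{e\not\subseteq A}s_e\le d\sum_{w\notin A}\operatorname{vol}(w)s_w\le\frac\gamma{16}.$$
Since $s_e\le1$, we get $\operatorname{dens}(A)\ge\gamma/4-\gamma/16>\gamma/8$. Our assumption on $\mathcal H$ now gives $\operatorname{vol}(A)>\delta$.

*Step 3: the uncertainty accumulates.* By convexity, $r(Q_w)\le1-s_w$. For $w\in A$ we have $ks_w\ge3$. Applying Lemma 2.3 repeatedly, and then (2),
$$r\big(Q_w(SQ_w)^{k-1}\big)\le(1-s_w)^k+\frac{8k\log\ell}{\ell}\le0.06. \tag{11}$$

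Consider the following *model walk*. Draw $\Phi$. Independently of it, draw $w$ according to $\operatorname{vol}$, independent hyperedges $e_1,\dots,e_k$ from $\mu_w$, and independent uniform indices $b_1,\dots,b_{k-1}$. Denote these choices by $\omega=(w,e_1,\dots,e_k,b_1,\dots,b_{k-1})$. Start at a uniform $x_1\in[M]$. In step $j$, draw $y_j$ from $Q_{e_j}(x_j,\cdot)$, and if $j<k$ put $x_{j+1}=\pi_{b_j}(y_j)$.

Given $\Phi$ and $w$, the transition matrix from $x_1$ to $y_k$ is the matrix in (11). If $\Phi$ is typical and $w\in A$, then (6) shows that $(x_1,y_k)\in\Gamma$ with probability at most $1/3$. Thus in the model walk,
$$\Pr[(x_1,y_k)\notin\Gamma]\ge0.9\cdot\delta\cdot\tfrac23=0.6\,\delta. \tag{12}$$

*Step 4: comparison with the demands.* The *true walk* is defined in the same way, except that $y_j=\sigma_{e_j}^{J+j}(x_j)$. We compare the distributions of $(\Phi,\omega,x_1,y_1,\dots,y_k)$ in the two walks. By the chain rule, the relative entropy of the true distribution with respect to the model is
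$$\sum_{j=1}^k\Big(\mathbb E\big[-\log Q_{e_j}(x_j,y_j)\big]-H(y_j\mid\Phi,\omega,x_1,y_1,\dots,y_{j-1})\Big), \tag{13}$$
where every term is computed in the true walk.

For fixed $\sigma$ and $\omega$, the map $x_1\mapsto x_j$ is a bijection. So $x_j$ is uniform and independent of $(\sigma,\omega)$. Also, $e_j$ is uniform and independent of $\sigma$. The expectation in (13) therefore equals $u_J$.

The conditioning variables in (13) are functions of $(\sigma^1,\dots,\sigma^{J+j-1},\omega,x_j)$. So the conditional entropy is at least $u_{J+j-1}\ge u_{J+k}$. By (10), the sum (13) is at most $1/\ell^2$. By Pinsker's inequality, the two distributions are within total variation distance $1/\ell$.

By (4), the average over $\Omega$ of the left-hand side of (9) is the probability that $(x_1,y_k)\notin\Gamma$ in a third walk. This walk uses $k$ independent uniform layers in place of $J+1,\dots,J+k$. They are distinct with probability at least $1-k^2/K\ge1-1/\ell$. When they are, exchangeability gives $(x_1,y_k)$ the same distribution as in the true walk. By (12), the average is at least $0.6\,\delta-2/\ell>\delta/4$. This contradicts (9). □

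Put $L=\ell/(4\log(p+1))$. For a feasible network $D$ in either problem, let $\Gamma(D)$ be the set of pairs $(x,y)$ such that some terminal of cluster $x$ has distance at most $L$ to some terminal of cluster $y$. At most $2(p+1)^L=2M^{1/4}$ nodes lie within distance $L$ from a given node. Hence
$$|\Gamma(D)|\le2RM^{5/4}\le M^{3/2}.$$

**Lemma 2.5.** *There are at most $2^{(1-2\gamma/3)W}$ different sets $\Gamma(D)$.*

**Proof.** The set $\Gamma(D)$ depends only on the part of $D$ reachable from the terminals. It does not depend on the names of the other nodes.

Take a spanning forest of this part, rooted at the $MR$ terminals, with edges directed away from the roots in the directed case. If the part has $n'\le n$ nodes, the forest has $n'-MR$ edges. The number of remaining edges is at most $qn'+MR$ in ICONG($p$), and at most $qn'/2+MR$ in BND($p+1$). In both cases this is at most
$$m^*=MRq(h+5).$$

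Encode the forest by a string of at most $2n$ parentheses, with the roots in a fixed order. This numbers its nodes. Orient the remaining edges arbitrarily in the undirected case. Record in unary how many of them leave each node, and then list their heads. This encoding is prefix-free. Since $n\le2m^*$, its length is at most
$$3n+m^*+m^*\lceil\log n\rceil\le m^*(\log n+8)\le m^*(\ell+2\log R).$$
By the definition of $K$, we have $Rhq\le(1-\gamma)N(K+1)$. So the length is at most
$$(1-\gamma)\Big(1+\frac1K\Big)\Big(1+\frac5h\Big)\Big(1+\frac{2\log R}\ell\Big)W\le(1-\gamma)\Big(1+\frac\gamma{10}\Big)^3W\le\Big(1-\frac{2\gamma}3\Big)W.\qquad\square$$

The number of choices of $\sigma$ is $(M!)^{NK}\ge2^{NKM(\ell-2)}\ge2^{(1-\gamma/12)W}$. By Lemmas 2.4 and 2.5, the probability that (9) holds for some $\Gamma(D)$ is at most $2^{-\gamma W/12}$.

Otherwise, in every feasible network, more than a $\delta/4$ fraction of the demand travels farther than $L$. Then
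$$F(D)\ge\delta LMR/4=\Omega(\delta\ell MR).$$
This is Theorem 2.1(b) for BND($p+1$). For ICONG($p$), inequality (1) gives $z=\Omega(\delta\ell/h)$, as required.

### 2.4. A good network

We now prove Theorem 2.1(a). We use Friedman's theorem [8] for degree 4. It states that for independent uniform permutations $\rho,\rho'$ of $[M]$, with probability $1-O(1/M)$, all eigenvalues of $\rho+\rho^{-1}+\rho'+\rho'^{-1}$ on $\mathbf 1^\perp$ are at most $7/2$. By (3), with probability at least $0.99$ this holds for every pair of the $NK$ permutations $\sigma_e^a$. Assume that it does.

**Lemma 2.6.** *For every such pair, the matrix $\frac14(I+\rho)(I+\rho')$ has norm at most $\sqrt{23/24}$ on $\mathbf 1^\perp$.*

**Proof.** Let $v\perp\mathbf 1$ be a unit vector. The eigenvalue bound gives $\|v-\rho v\|^2+\|v-\rho'v\|^2\ge\frac12$. Put
$$v'=\tfrac12(v+\rho'v),\qquad \alpha=\|v-\rho'v\|,\qquad \beta=\|v'-\rho v'\|.$$
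Since $\|v-v'\|=\alpha/2$, we have $\|v-\rho v\|\le\alpha+\beta$. Thus $3(\alpha^2+\beta^2)\ge\frac12$. Two applications of the parallelogram law give
$$\|\tfrac12(v'+\rho v')\|^2=1-\tfrac14(\alpha^2+\beta^2)\le\tfrac{23}{24}.\qquad\square$$

Let $A$ satisfy $\operatorname{vol}(A)\le\eta$ and $\operatorname{dens}(A)\ge\gamma$. By (3), we can select exactly $Rhq$ of the $\sigma_e^a$, including all those with $e\not\subseteq A$. Assign $q$ of them to each pair $(i,c)$ with $0\le i<R$ and $1\le c\le h$, using each once. We say that they are *stored* at $(i,c)$.

For each terminal $(x,i)$, form a directed *ring* on nodes $(x,i,c)$, $0\le c\le h+2$, in this order. The terminal itself is $(x,i,0)$. Add the following edges:

- $(x,i,0)\to(\pi_i(x),i,0)$;
- $(x,i,c)\to(\rho(x),i,c)$, for each $\rho$ stored at $(i,c)$;
- $(x,i,h+1+b)\to(x,\ 2i+b \bmod R,\ h+1+\lfloor2i/R\rfloor)$, for $b\in\{0,1\}$.

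Every node has at most $q$ entering and $q$ leaving edges besides those of its ring. We remove loops and parallel edges later.

A *move* goes from a terminal along its ring, across one of the added edges, and along the new ring to its terminal. Edges of the third kind form a de Bruijn graph in each cluster. They allow a *switch* from $(x,i)$ to $(x,i')$ in $\log R$ moves, by shifting in the bits of $i'$.

**Lemma 2.7.** *The demands can be routed in this network with congestion $O(\eta\ell/h)$.*

**Proof.** We treat the terms of (4) with $w\notin A$ and with $w\in A$ separately.

*Terms with $w\notin A$.* Draw $w$ according to $\operatorname{vol}$, and hyperedges $e_1,\dots,e_k$ from $\mu_w$. Draw uniform layers $a_1,\dots,a_k$, uniform indices $b_0,\dots,b_k$, and a uniform cluster $x$. If $w\notin A$, then all the $\sigma_{e_j}^{a_j}$ are stored. In that case start at $(x,b_0)$, and for $j=1,\dots,k$ do the following:

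1. Switch to the index at which $\sigma_{e_j}^{a_j}$ is stored, and move across its edge.
2. Switch to index $b_j$. If $j<k$, move across the edge of $\pi_{b_j}$.

This distribution on routes, scaled by $MR$, carries exactly the demands in question.

After any given number of moves, the current cluster is uniform and independent of all choices other than $x$. The pair $(e_j,a_j)$ is uniform. So the probability that $w\notin A$ and $\sigma_{e_j}^{a_j}$ is stored at a given index is at most $hq/(NK)\le1/R$. During a switch, the current index consists of part of such an index and part of an independent uniform index. The bound $1/R$ therefore persists.

It follows that at most one unit of flow is at each terminal after any given number of moves. Each move then adds at most 2 to the load of any edge. The resulting congestion is $O(k\log R)$, which is $O(\eta\ell/h)$ by (2).

*Terms with $w\in A$.* Their sum $C_A$ has row and column sums at most $\eta$. First switch each demand to the index of its destination, at a cost of $O(\log R)$ in congestion. For each index $i$, it remains to send $C_A(x,y)$ units from $(x,i)$ to $(y,i)$.

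Fix $i$, and consider a random *lap* from one terminal of index $i$ to another. It follows the ring edges through positions $0,1,\dots,h+2,0$. At each position $1\le c\le h$, with probability $\frac12$, it first crosses the edge of the first permutation stored at $(i,c)$.

The transition matrix of a lap is a product of $h$ factors $\frac12(I+\rho)$. By Lemma 2.6, its norm on $\mathbf 1^\perp$ is at most $(23/24)^{h/4}$. After $O(\ell/h)$ laps, every transition probability is therefore at least $1/(2M)$.

Starting $2\eta$ units at each terminal of index $i$ thus delivers at least $\eta/M$ units between every ordered pair of them. The distribution of flow over clusters stays uniform, so each lap puts at most $2\eta$ on each edge. Different indices use different edges. Two-phase routing now carries $C_A$ with congestion $O(\eta\ell/h)$. □

It remains to make the network feasible.

For ICONG($p$), delete loops and merge parallel edges. This multiplies the congestion by at most $p$. Then add edges between ring nodes for as long as the digraph stays simple with indegrees and outdegrees at most $p$.

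If some node $u$ still has outdegree below $p$, then every node of indegree below $p$ is either $u$ or an out-neighbor of $u$. So the total missing indegree is at most $p^2$, and it equals the total missing outdegree.

On the $p^2$ unused nodes, place the edges $j\to j+1,\dots,j\to j+p$ modulo $p^2$. Pair each missing unit of outdegree, at $u$ say, with a missing unit of indegree, at $v$ say. For each pair, replace a different edge $(j,j+1)$ by $(u,j+1)$ and $(j,v)$. The result is simple and has the required degrees, and no edge carrying flow has been replaced. Its congestion is $O(\eta\ell/h)$.

For BND($p+1$), return to the network of Lemma 2.7. Split each node into two consecutive nodes of its ring. One receives the added edges that enter the old node, and the other those that leave it. Either half of $(x,i,0)$ may serve as the terminal. Forget directions, and discard loops and repeated edges.

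There are now $2MR(h+3)$ nodes, of degree at most $q+2=p+1$. Distances between terminals have grown by at most a constant factor. The total flow in Lemma 2.7 is $O(\eta\ell/h)\cdot pMR(h+3)$, so $F(D)=O(\eta\ell MR)$. This completes the proof of Theorem 2.1. □

## 3. Hardness results

### 3.1. Amplifying a gap

Theorem 2.1 loses a constant factor, and its running time is exponential in $\Lambda^3$. We therefore need hypergraphs for which $\delta/\eta$ is large and $\Lambda$ is only polynomial in $\delta/\eta$. A product construction provides them. It is in the tradition of [3] and [11]; large constant gaps of a similar kind were obtained by Khot and Saket [12].

For fixed $d$ and $0<\kappa\le\frac12$, let GAP($d,\kappa$) be the following promise problem. The input is a hypergraph $\mathcal H_0$ of arity $d$ with $N_0$ hyperedges, and rationals $\eta_0,\gamma_0\in[\kappa,\frac12]$.

- In a *yes* instance, $\mathcal H_0$ is $(\eta_0,\gamma_0)$-dense.
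- In a *no* instance, $\mathcal H_0$ is not $((1+\kappa)\eta_0,(1-\kappa)\gamma_0)$-dense.

**Lemma 3.1.** *There is an integer $b$, depending only on $\kappa$, with the following property. Given an instance of GAP($d,\kappa$) and an integer $g\ge1$, put*
$$\eta=\eta_0^g,\qquad\delta=\tfrac12(1+\kappa)^g\eta,\qquad\gamma=\gamma_0^{bg}.$$
*One can construct, in time polynomial in its size, a hypergraph with $N_0^{bg}$ hyperedges and arity at most $(3bd)^g$. It is $(\eta,\gamma)$-dense for a yes instance, and is not $(\delta,\gamma/8)$-dense for a no instance.*

**Proof.** Choose $b$ with $3b(1-\kappa)^{b-1}<\kappa/8$, and put $s=bg$. The new vertices are the $g$-tuples of old vertices. There is one new hyperedge for each $s$-tuple $(e_1,\dots,e_s)$ of old hyperedges. Its entries are the tuples $(w_1,\dots,w_g)$ obtained by choosing $j_1<\dots<j_g$ and then an entry $w_i$ of each $e_{j_i}$.

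The arity is $\binom sg d^g\le(3bd)^g$, and the new volume is the product of the old volumes. If $A$ witnesses a yes instance, then $A^g$ has volume at most $\eta$ and density at least $\gamma$.

Now take a no instance. Put $\delta_0=(1+\kappa)\eta_0$, and let $Y$ be a set of new vertices with $\operatorname{vol}(Y)\le\delta<\delta_0^g$. For a tuple $u$ of $i\le g$ old vertices, let $Y_u$ be the set of $(g-i)$-tuples that complete $u$ to a member of $Y$.

Read independent uniform hyperedges $e_1,\dots,e_s$ in order. We maintain a tuple $u$, initially empty, whose length $i$ satisfies $\operatorname{vol}(Y_u)<\delta_0^{g-i}$. While $i<g$, put
$$B_u=\{w:\operatorname{vol}(Y_{uw})\ge\delta_0^{g-i-1}\}.$$
By Markov's inequality, $\operatorname{vol}(B_u)<\delta_0$. If the next hyperedge has an entry outside $B_u$, append the first such entry to $u$. Otherwise say that the step *stalls*. Given the past, a step stalls with probability at most $\operatorname{dens}(B_u)<(1-\kappa)\gamma_0$.

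If $u$ reaches length $g$, then it is an entry of the new hyperedge, and $\operatorname{vol}(Y_u)<1$ means that $u\notin Y$. So the new hyperedge can lie inside $Y$ only if at least $s-g$ steps stall. Consequently
$$\operatorname{dens}(Y)\le\binom sg\big((1-\kappa)\gamma_0\big)^{s-g}\le\big(3b(1-\kappa)^{b-1}\gamma_0^{b-1}\big)^g<\gamma/8.\qquad\square$$

**Proposition 3.2.** *Fix $p\ge2$, $d$ and $\kappa$, and consider either ICONG($p$) or BND($p+1$).*

*(a) A polynomial-time constant-factor approximation solves GAP($d,\kappa$) in randomized polynomial time.*

*(b) There is a $c>0$ such that a polynomial-time $(\log n)^c$-approximation solves GAP($d,\kappa$) in randomized time $2^{O(\log^3N_0)}$.*

**Proof.** Apply Lemma 3.1, with $g$ large enough that $\eta\le\delta$, and then Theorem 2.1. We have $\Lambda\le B^g$ for the constant $B=3bd/\kappa^{b+1}$. The lower bound on the optimum for no instances exceeds the upper bound for yes instances by the factor
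$$(1+\kappa)^g/(2c_1^2). \tag{14}$$
The logarithm of the running time, and hence also $\log n$, is $O(B^{3g}g\log N_0)$. A large constant $g$ proves (a).

For (b), we may assume that $N_0$ is large. Take $g=\lfloor\log\log N_0/(3\log B)\rfloor$. Then $\log n\le\log^3N_0$, and the running time is as stated. The factor (14) is at least $(\log N_0)^{4c}>(\log n)^c$ for a suitable constant $c>0$. □

### 3.2. Proofs of the main theorems

We use Khot's quasi-random PCP theorem in the following form. The vertices are the positions of the proof, and the hyperedges are the tuples of queries.

**Theorem 3.3** (Khot [11]). *For every $\varepsilon>0$ there are an integer $d\ge2$ and a randomized algorithm, running in time $2^{O(m^\varepsilon)}$, that maps a SAT instance of size $m$ to a hypergraph of arity $d$ in which all vertices have equal volume. With high probability:*

- *if the instance is satisfiable, some set of half the vertices has density at least $\frac32\,2^{-d}$;*
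- *otherwise, every set of half the vertices has density at most $2^{-d}+2^{-20d}$.*

(Khot's bound in the first case is $(1-O(1/d))2^{1-d}$, with $d$ large.)

**Proof of Theorem 1.2.** In Theorem 3.3, take $\eta_0=\frac12$, $\gamma_0=\frac32\,2^{-d}$ and $\kappa=2^{-d}/(10d)$. Deleting vertices of total volume $\theta$ from a set lowers its density by at most $d\theta$. So in the unsatisfiable case, every set of volume at most $(1+\kappa)/2$ has density at most
$$2^{-d}+2^{-20d}+d\kappa/2<(1-\kappa)\gamma_0.$$
We thus obtain an instance of GAP($d,\kappa$) with $\log N_0=O(m^\varepsilon)$.

By Proposition 3.2(b), there is a $c=c(\varepsilon,p)>0$ such that a $(\log n)^c$-approximation for either problem solves SAT in randomized time $2^{O(m^{3\varepsilon})}$. By the assumption of the theorem, this is impossible for some $\varepsilon>0$. □

**Proof of Theorem 1.3.** Take an instance of (G) with $n_0$ vertices. A random half of the vertices induces at least $n_0$ edges on average, and there are at most $13n_0/2$ edges in all. So we may assume that $n_0<\lambda\le13n_0/2$.

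Regard the edges as hyperedges of arity 2. Add a vertex $v^*$, and a hyperedge $(v,v^*)$ for each $v$ of degree 12. Then add copies of $(v^*,v^*)$ until there are $13n_0$ hyperedges. Each original vertex now has volume $1/(2n_0)$, and $v^*$ has volume $\frac12$. Put
$$\eta_0=\tfrac14,\qquad\gamma_0=\lambda/(13n_0),\qquad\kappa=\min\{\tfrac1{13},\tfrac{\kappa_0}8\}.$$

If some half induces at least $\lambda$ edges, the hypergraph is $(\eta_0,\gamma_0)$-dense. In the other case, consider a set of volume at most $(1+\kappa)/4$. It omits $v^*$, and has at most $(1+\kappa)n_0/2$ vertices. It therefore induces fewer than
$$(1-\kappa_0)\lambda+13\kappa n_0/2\le(1-\kappa)\lambda$$
edges. So GAP($2,\kappa$) is NP-hard, and Proposition 3.2 gives both claims. □

## 4. Concluding remarks

Our lower bound on the congestion uses only inequality (1). The proofs therefore apply equally to minimizing the flux $F(D)$ over digraphs of degree $p$. The flux inequalities of [4] estimate this minimum one commodity at a time. Under the assumption of Theorem 1.2, no efficient strengthening of them comes within a constant factor of the minimum on all instances.

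The exponent $c$ that we obtain is small, and we have not shown that the factor $O(\log n)$ of Proposition 1.1 is best possible. Determining the right power of $\log n$ is the main question left open.

The argument also depends on the edge budget being nearly tight. It says nothing about algorithms that may use a larger degree than the optimum does, and the approximability of that version for general demands remains open.
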